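# Nonlinearly preconditioned Newton methods beyond isotropy: Optimal complexity along curved paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodard and Patrinos proved an $\mathcal O(\varepsilon^{-3/2})$ complexity bound for nonconvex objectives with a Lipschitz continuous preconditioned Hessian, provided that the reference function is isotropic. We remove this proviso. Their regularized step can cycle without it, so we instead follow the flow of the linearized preconditioned gradient. The resulting method attains $\mathcal O(\varepsilon^{-3/2})$ for every reference function in their framework, needs neither the smoothness constant nor the tolerance, and has dimension-free constants for separable reference functions. For small $\varepsilon$, a clipped variant matches the isotropic bound for every reference function, with no loss from its conditioning. We also sharpen the isotropic bound itself and prove matching lower bounds for the three standard kernels.

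## 1 Introduction

Consider the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x), \tag{P}
$$
with $f\in\mathcal C^2$ bounded below and not necessarily convex. Given a starting point $x^0$, write $\Delta:=f(x^0)-\inf f$. Nonlinear preconditioning passes the gradient through $\nabla\phi^*$, where $\phi^*$ is the conjugate of a convex *reference function* $\phi$. The *preconditioned gradient* and its Jacobian, the *preconditioned Hessian*, are
$$
g(x):=\nabla\phi^*(\nabla f(x)),\qquad H(x):=\nabla^2\phi^*(\nabla f(x))\,\nabla^2f(x). \tag{1}
$$
Isotropic reference functions rescale the gradient as a whole, as in gradient clipping. Separable ones rescale each coordinate, as in Adam-type methods [14].

Bodard and Patrinos [4] study second-order methods under the assumption that $H$, rather than $\nabla^2f$, is $L_H$-Lipschitz continuous. For $\sigma\ge L_H$, their regularized method moves from $x$ to $x+s$, where
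$$
(H(x)+\lambda I)s=-g(x),\qquad\lambda=\sigma\|s\|,\qquad\nabla^2f(x)+\lambda\nabla^2\phi(g(x))\succeq0. \tag{RN}
$$
Their main complexity result [4, Theorem 3.6] assumes that $\phi=h(\|\cdot\|)$ is isotropic, with $t/{h^*}'(t)\ge\widetilde L$ for $t>0$. For $\sigma=L_H$, it bounds the number of iterations needed to reach $\|g(x)\|\le\varepsilon$ by
$$
\frac{6\sqrt{L_H}\,\Delta}{\widetilde L\,\varepsilon^{3/2}}. \tag{2}
$$

The smoothness assumption controls $g$, whereas the decrease of $f$ is governed by $\nabla f$. Isotropy makes these vectors parallel. For other reference functions, such as separable ones, they can point in very different directions, and $\nabla\phi$ can amplify an error in $g$ without bound.

We address this by leaving $x$ along the curve
$$
\dot s(t)=-\big(g(x)+H(x)s(t)\big),\qquad s(0)=0. \tag{NP}
$$
Along it, convexity bounds the effect of a linearization error $e$ by $\phi(e)$. Only the behavior of $\phi$ near the origin then matters, however large the gradient is.

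**Contributions.**

- We give an adaptive method based on (NP) with complexity $\mathcal O(\varepsilon^{-3/2})$ for every reference function (Theorem 3.3). Its bound grows like $L_H^{1/2}$, whereas the proof of the adaptive isotropic result [4, Theorem 3.7] gives $L_H^{3/2}$. We also show that (2) is false for (RN) without isotropy (Proposition 2.3).
- For every reference function and all $\varepsilon\le\varepsilon_0(\phi)$, a clipped variant reaches $\|g(x)\|\le\varepsilon$ within
$$
\frac{4\sqrt{L_H}\,\Delta}{\mu_0\,\varepsilon^{3/2}}+2,\qquad\mu_0:=\lambda_{\min}(\nabla^2\phi(0)), \tag{3}
$$
oracle calls (Corollary 4.2). In the isotropic case $\mu_0\ge\widetilde L$. A companion bound for the ordinary gradient norm holds at every tolerance.
- For the standard kernels, we show that the deterministic complexity of reaching $\|\nabla f(x)\|\le\eta$ is of order $\sqrt{L_H}\,\Delta/(\eta\sqrt{{h^*}'(\eta)})$, up to an additive term independent of $L_H$ and $\Delta$ (Section 4.3). This holds for all $\eta$ in the isotropic case, and for $\eta$ up to the scale of the kernel in the separable case. The improvement over (2) is unbounded as $\eta/\widetilde L$ grows.

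**Notation.** Norms are Euclidean, or the induced operator norms. An *oracle call* returns $f$, $\nabla f$ and $\nabla^2f$ at one point. A method *finds* a point within $K$ calls if that point is among its first $K$ queries. The function $\phi$ is known, and computations with the local model require no calls.

### 1.1 Related work

**Nonlinear preconditioning.** First-order methods were analyzed in [13] for convex problems and in [12, 14] for nonconvex ones. Lipschitz continuity of $H$ appears in [3] and is the basis of [4], the closest work to ours. We know of no earlier $\mathcal O(\varepsilon^{-3/2})$ bound under this condition for general or separable reference functions.

**Generalized smoothness.** Another line of work lets the local Lipschitz constant of $\nabla^2f$ grow affinely with $\|\nabla f\|$; see [10, 16, 18], and [1] for the convex case. Fang, Marumo and Takeda [9] assume only $\|\nabla^3f\|\le L_0+L_1\|\nabla f\|$. Their parameter-free method has complexity $\mathcal O(\Delta\sqrt{L_0}\,\eta^{-3/2}+\Delta\sqrt{L_1}\,\eta^{-1})$, up to additive logarithms. Example 2.2 lies outside this class.

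**Newton's method.** For $\phi=\frac12\|\cdot\|^2$, the curve (NP) is the gradient path of the quadratic model, a classical tool for curvilinear search [2, 5, 17]. It is also the exponential Rosenbrock–Euler step [11] for $\dot x=-g(x)$. Our contribution is its stopping rule and analysis under nonlinear preconditioning. The two acceptance tests of Algorithm 1 follow [9]; see also [7]. Bisection on average slopes, used in Algorithm 3, is familiar from nonsmooth optimization [8]. Our lower bound modifies the chain construction of Carmon, Duchi, Hinder and Sidford [6] and uses the resisting oracle argument presented there.

### 1.2 Properties of the reference function

We keep the standing assumption of [4] throughout.

**Assumption 1.1.** The function $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lsc, even and $\mu_\phi$-strongly convex, and $\phi(0)=0$. It is $\mathcal C^2$ on the nonempty set $U:=\operatorname{int}\operatorname{dom}\phi$, and $\|\nabla\phi\|\to\infty$ at boundary points of $U$.

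It follows that $0\in U$, $\nabla\phi(0)=0$ and $\phi\ge\frac{\mu_\phi}2\|\cdot\|^2$. By Legendre duality [15, Theorem 26.5] and the inverse function theorem, $\nabla\phi:U\to\mathbb R^n$ is a $\mathcal C^1$ diffeomorphism with inverse $\nabla\phi^*$. In particular, $g(x)\in U$ and $\nabla f(x)=\nabla\phi(g(x))$.

We call $\phi$ *isotropic* if $\phi(u)=h(\|u\|)$ and *separable* if $\phi(u)=\sum_jh(u_j)$. In both cases we write $\psi:={h^*}'$. Then $\nabla\phi^*(y)$ equals $\psi(\|y\|)y/\|y\|$ and $(\psi(y_j))_j$, respectively. The *standard kernels* are $h=\bar Lh_i$, where $\bar L>0$ and
$$
h_1(t)=\cosh t-1,\qquad h_2(t)=\exp|t|-|t|-1,\qquad h_3(t)=-|t|-\ln(1-|t|).
$$
For these one can take $\mu_\phi=\mu_0=\widetilde L=\bar L$. Further properties are listed in Lemma A.1. All proofs are given in the appendices.

## 2 Nonlinearly preconditioned Newton paths

Our only smoothness requirement is that of [4, Assumption 2.2].

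**Assumption 2.1.** For some $L_H>0$, we have $\|H(x)-H(y)\|\le L_H\|x-y\|$ for all $x,y\in\mathbb R^n$.

Since $H$ is the Jacobian of $g$, this gives
$$
\|g(x+s)-g(x)-H(x)s\|\le\tfrac{L_H}2\|s\|^2. \tag{4}
$$

Separable reference functions cover objectives that isotropic ones do not.

**Example 2.2.** Let $n\ge2$, let $q$ be smooth with compact support, and set
$$
f(x)=q(x)+\sum_{j=1}^n\int_0^{x_j}\sinh(t|t|)\,\mathrm dt.
$$
Assumption 2.1 holds for the separable reference function with kernel $h_1$. It fails for every isotropic reference function, and no bound $\|\nabla^3f\|\le L_0+L_1\|\nabla f\|$ holds.

The guarantee for (RN), however, does not extend to arbitrary reference functions.

**Proposition 2.3 (Cycling).** For every $C\ge1$ there are a reference function on $\mathbb R^2$, a strongly convex $f$ satisfying Assumption 2.1, and $\sigma\ge CL_H$, such that (RN) alternates between two nonstationary points. Its subproblem has a unique solution at both points.

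### 2.1 Descent under linearization errors

On the curve (NP), let $w$ be the linearized preconditioned gradient and let $w+e$ be the true one. Then $f$ changes at the rate $-\langle\nabla\phi(w+e),w\rangle$.

**Definition 2.4.** A triple $(m,\kappa,\rho)$ with $m>0$, $\kappa\ge1$ and $\rho\in(0,\infty]$ is *admissible* for $\phi$ if
$$
\langle\nabla\phi(w+e),w\rangle\ge\tfrac m2\|w\|^2\quad\text{whenever}\quad w+e\in U,\quad2\kappa\|e\|\le\min\{\|w\|,\rho\}. \tag{5}
$$

Admissible triples always exist, so this places no restriction on $\phi$.

**Lemma 2.5.**

(i) If $\kappa\ge1$ and $\phi(e)\le\frac12\mu_\phi\kappa^2\|e\|^2$ for $\|e\|\le\rho/(2\kappa)$, then $(\mu_\phi,\kappa,\rho)$ is admissible. Such a $\kappa$ exists for every $\phi$ and every $\rho<\infty$.

(ii) If $\phi$ is separable, this $\kappa$ can be chosen independently of $n$. For the standard kernels, $(\bar L,2,3)$ is admissible.

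(iii) If $\phi$ is isotropic and $t/\psi(t)\ge\widetilde L>0$ for $t>0$, then $(\widetilde L,1,\infty)$ is admissible.

## 3 Regularization

The step (RN) satisfies $\|g(x)+H(x)s\|=\sigma\|s\|^2$. We regularize (NP) by stopping when this relation is first met, approximately and with the left side capped at $\rho$.

### 3.1 Well-definedness of the step

Let $B$ be diagonalizable with real spectrum. The basic choice $B=H(x)$ qualifies, because it is similar to $M^{-1/2}\nabla^2f(x)M^{-1/2}$, where $M=\nabla^2\phi(g(x))$. Expand $g(x)=\sum_ic_iv_i$ in a basis with $Bv_i=\xi_iv_i$, and define
$$
s(t)=-\sum_ic_i\,\frac{1-\exp(-t\xi_i)}{\xi_i}\,v_i,\qquad w(t)=g(x)+Bs(t)=\sum_ic_i\exp(-t\xi_i)\,v_i. \tag{6}
$$
The quotient is read as $t$ if $\xi_i=0$. Thus $s(0)=0$ and $\dot s=-w$. We call $s(T)$ a *$\sigma$-step at $x$* if
$$
\sigma\|s(t)\|^2\le\min\{\|w(t)\|,\rho\}\ \text{ on }[0,T],\qquad\min\{\|w(T)\|,\rho\}\le2\sigma\|s(T)\|^2, \tag{7}
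$$
and, for a prescribed inexactness level $\theta\ge0$,
$$
\|(B-H(x))s(t)\|\le\tfrac\theta2\|s(t)\|^2\ \text{ on }[0,T]. \tag{8}
$$

**Lemma 3.1.** If $g(x)\ne0$ and $\sigma>0$, there is a first $T>0$ with $\sigma\|s(T)\|^2=\min\{\|w(T)\|,\rho\}$. In particular, a $\sigma$-step with $B=H(x)$ exists.

An exact step requires one generalized eigendecomposition of $(\nabla^2f(x),M)$ and a search over the scalar $t$. Unlike for (RN), there is no hard case. Condition (8) also permits the $M$-orthogonal compression of $H(x)$ to a sufficiently large Krylov subspace generated by $g(x)$.

### 3.2 Convergence analysis with adaptive regularization

**Lemma 3.2.** Let Assumption 2.1 hold and let $(m,\kappa,\rho)$ be admissible. If $\sigma\ge\kappa(L_H+\theta)$, every $\sigma$-step $s$ at $x$ satisfies
$$
f(x+s)\le f(x)-\frac{m\sigma}6\|s\|^3,\qquad\min\{\|g(x+s)\|,\rho\}\le\frac{5\sigma}2\|s\|^2. \tag{9}
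$$

Both inequalities can be tested without knowing $L_H$ or $\kappa$.

> **Algorithm 1** (Preconditioned Newton path with adaptive regularization)
>
> **Require:** $x^0$, $\sigma_0>0$, $\theta\ge0$, $m$, $\rho$. For $k=0,1,\dots$:
>
> 1. If $g(x^k)=0$, stop. Otherwise compute a $\sigma_k$-step $s^k$ at $x^k$.
> 2. If $(x^k,s^k,\sigma_k)$ satisfies (9), set $x^{k+1}=x^k+s^k$ and choose $\sigma_{k+1}\in[\sigma_k/2,\sigma_k]$.
> 3. Otherwise set $x^{k+1}=x^k$ and $\sigma_{k+1}=2\sigma_k$.

**Theorem 3.3.** Let Assumption 2.1 hold, let $(m,\kappa,\rho)$ be admissible, and put $\bar\sigma:=\max\{\sigma_0,2\kappa(L_H+\theta)\}$. For every $\varepsilon>0$, Algorithm 1 reaches $\|g(x^K)\|\le\varepsilon$ with
$$
K\le\frac{48\sqrt{\bar\sigma}\,\Delta}{m\,\min\{\varepsilon,\rho\}^{3/2}}+\log_2\frac{\bar\sigma}{\sigma_0}+1.
$$

Each iteration uses one oracle call. By Lemma 2.5(i), the inputs $m=\mu_\phi$ and $\rho=1$ are valid for every reference function. For the standard separable reference functions, the inputs $m=\bar L$, $\rho=3$, $\theta=0$ and $\sigma_0\le4L_H$ give the leading term $96\sqrt{L_H}\,\Delta/(\bar L\varepsilon^{3/2})$, in every dimension and for all $\varepsilon\le3$.

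## 4 Optimal complexity

In this section the methods are given $L_H$ and the tolerance.

### 4.1 Arbitrary reference functions

The constant $\kappa$ can be large if $\nabla^2\phi(0)$ is ill conditioned. A different velocity field removes it. Fix a symmetric positive definite matrix $W$ and $\eta>0$, and define
$$
\Lambda_W(\eta):=\max_{\|Wy\|\le\eta}\big\|W[\nabla^2\phi^*(y)]^{-1}\big\|,\qquad P(w):=\operatorname*{arg\,max}_{\|Wy\|\le\eta/2}\big\{\langle y,w\rangle-\phi^*(y)\big\}.
$$
The map $P$ is a clipped version of $\nabla\phi$. It is single-valued and Lipschitz continuous because $\phi^*$ is strongly convex on compact convex sets. The differential equation below therefore has a unique solution. Solving it needs no oracle calls, although in general it has no closed form.

> **Algorithm 2** (Clipped preconditioned Newton path)
>
> **Require:** $x^0$, $W$, $\eta$, $L_H$. Set $r=\sqrt{\eta/(\Lambda_W(\eta)L_H)}$. For $k=0,1,\dots$:
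>
> 1. On $[0,r]$, solve $\dot s=-\frac2{\eta\|W\|}W^2P(w)$ with $s(0)=0$, where $w=g(x^k)+H(x^k)s$.
> 2. If $w(t)=\nabla\phi^*(P(w(t)))$ for some $t\in[0,r]$, return $x^k+s(t)$.
> 3. Otherwise set $x^{k+1}=x^k+s(r)$.

**Theorem 4.1.** Under Assumption 2.1, Algorithm 2 finds a point with $\|W\nabla f(x)\|\le\eta$ within
$$
\frac{3\|W\|\sqrt{\Lambda_W(\eta)L_H}\,\Delta}{\eta^{3/2}}+2
$$
oracle calls.

The choices $W=I$ and $W=\nabla^2\phi^*(0)$ cover the two usual stationarity measures.

**Corollary 4.2.** Let Assumption 2.1 hold for an arbitrary reference function.

(i) For every $\eta>0$, a point with $\|\nabla f(x)\|\le\eta$ can be found within $3\sqrt{\Lambda_I(\eta)L_H}\,\Delta\,\eta^{-3/2}+2$ calls.

(ii) There is $\varepsilon_0>0$, depending only on $\phi$, such that for $0<\varepsilon\le\varepsilon_0$ a point with $\|g(x)\|\le\varepsilon$ can be found within the number of calls in (3). For isotropic and separable $\phi$, the threshold $\varepsilon_0$ depends only on the kernel.

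### 4.2 A sharper bound in the isotropic setting

For isotropic $\phi$, the conditions $\|\nabla f(x)\|\le\eta$ and $\|g(x)\|\le\psi(\eta)$ are equivalent. The bound (2) credits each unit of distance with a decrease of order $\widetilde L\psi(\eta)$. The next method either obtains a decrease of order $\eta$, or locates a small gradient by bisection.

> **Algorithm 3** (Isotropic Newton path with bisection)
>
> **Require:** $x^0$, $0<\tau<\eta$, $L_H$. Set $a=\psi(\tau)$ and $r=\sqrt{a/L_H}$. Let $J\ge0$ be the least integer with $4^{-J}a\le\psi(\eta)-a$. For $k=0,1,\dots$:
>
> 1. On $[0,r]$, solve $\dot s=-w/\max\{\|w\|,a/2\}$ with $s(0)=0$, where $w=g(x^k)+H(x^k)s$. If $\|w(t)\|\le a/2$ for some $t$, return $x^k+s(t)$.
> 2. Call $[\alpha,\beta]$ *flat* if $f(x^k+s(\beta))-f(x^k+s(\alpha))>-\frac\tau2(\beta-\alpha)$. If $[0,r]$ is not flat, set $x^{k+1}=x^k+s(r)$ and start the next iteration.
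> 3. Otherwise bisect $J$ times, always keeping a flat half, to obtain $[\alpha,\beta]$. With $\bar x=x^k+s(\alpha)$, return $\bar x+d$, where $d$ minimizes $\|g(\bar x)+H(\bar x)d\|$ over $\|d\|\le2^{-J}r$.

The curve in step 1 is a reparametrization of (NP).

**Theorem 4.3.** Let $\phi$ be isotropic and let Assumption 2.1 hold. Algorithm 3 finds a point with $\|\nabla f(x)\|\le\eta$ within
$$
\frac{2\sqrt{L_H}\,\Delta}{\tau\sqrt{\psi(\tau)}}+J+3
$$
oracle calls.

Let $\varepsilon=\psi(\eta)$ and choose $\tau$ with $\psi(\tau)=\varepsilon/2$. Then $J=0$ and $\tau\ge\widetilde L\varepsilon/2$, which recovers (2) up to three calls. For the standard kernels, the choice $\tau=\eta/2$ turns out to be optimal in order.

### 4.3 Matching lower bounds

**Theorem 4.4.** There is a numerical constant $c>0$ with the following property. Let $h=\bar Lh_i$ be a standard kernel and let $\Delta,L_H,\eta>0$. Suppose that $\phi$ is isotropic, or that $\phi$ is separable and $\eta\le\bar L$. Consider the objectives that satisfy Assumption 2.1 and $f(x^0)-\inf f\le\Delta$, and put
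$$
\mathcal N:=\frac{\sqrt{L_H}\,\Delta}{\eta\sqrt{\psi(\eta)}}.
$$

(i) A deterministic method finds a point with $\|\nabla f(x)\|\le\eta$ within $6\mathcal N+\log_2(1+\eta/\bar L)+4$ calls on every such objective.

(ii) For every $n\ge2c\mathcal N$ and every deterministic method, there is such an objective for which each of the first $\lfloor c\mathcal N\rfloor$ queries satisfies $\|\nabla f(x)\|>\eta$ and $\|g(x)\|>\psi(\eta)$.

At $\varepsilon=\psi(\eta)$, the bound (2) exceeds $6\mathcal N$ by the factor $\eta/(\bar L\psi(\eta))\ge1$. This factor is unbounded for all three kernels, and it equals $1+\eta/\bar L$ for $h_3$.

If $\varepsilon\le1/2$, Lemma A.1 gives $\psi^{-1}(\varepsilon)\le2\bar L\varepsilon\le\bar L$. Part (ii) then shows that reaching $\|g(x)\|\le\varepsilon$ takes at least $c\sqrt{L_H}\,\Delta/(2\bar L\varepsilon^{3/2})$ calls. Thus (3) is optimal up to a numerical factor for these reference functions.

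## 5 Conclusion

Lipschitz continuity of the preconditioned Hessian suffices for an $\mathcal O(\varepsilon^{-3/2})$ complexity, whatever the reference function. At small tolerances the bound is no worse than in the isotropic case, and for the standard kernels it is optimal among deterministic methods.

Our bounds count oracle calls and do not include the arithmetic cost of tracing the paths. Three questions remain open: (i) whether a bound of the form (3), with $\mu_\phi$ in place of $\mu_0$, holds at every tolerance; (ii) the optimal complexity for separable kernels when $\eta\gg\bar L$; and (iii) whether (RN) converges once $\sigma/L_H$ exceeds a threshold depending on $\phi$. Proposition 2.3 does not settle the last question, since its reference function depends on $C$.

## A Additional results

**Lemma A.1.** For $h=\bar Lh_i$ we have $\psi(t)=\psi_i(t/\bar L)$, where $\psi_i$ is odd and, for $t\ge0$,
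$$
\psi_1(t)=\operatorname{arcsinh}t,\qquad\psi_2(t)=\ln(1+t),\qquad\psi_3(t)=\frac t{1+t}.
$$
Each $\psi_i$ is concave on $\mathbb R_+$. For $t>0$,
$$
\frac1{(1+t)^2}\le\psi_i'(t)\le1,\qquad\frac t{1+t}\le\psi_i(t)\le t,\qquad|\psi_i''(t)|\le\min\Big\{2,\frac{\psi_i(t)}{t^2}\Big\}.
$$

*Proof.* The formulas follow by inverting $h'$. The three derivatives are $(1+t^2)^{-1/2}$, $(1+t)^{-1}$ and $(1+t)^{-2}$. This gives concavity, the bounds on $\psi_i'$ and $\psi_i$, and $|\psi_i''|\le2$. For $i=1,2$ we have $t^2|\psi_i''|\le t\psi_i'\le\psi_i$. For $i=3$, the inequality $t^2|\psi_3''|\le\psi_3$ reads $2t\le(1+t)^2$. ∎

**Lemma A.2.** Let $\Lambda=\Lambda_W(\eta)$, $\|Wp\|\le\eta/2$, $z=\nabla\phi^*(p)$ and $\Lambda\|e\|\le\eta/2$. Then $z+e\in U$ and $\|W(\nabla\phi(z+e)-p)\|\le\Lambda\|e\|$.

*Proof.* The set $Z=\{\nabla\phi^*(y):\|Wy\|\le\eta\}$ is a compact subset of $U$ on which $\|W\nabla^2\phi\|\le\Lambda$. Let $\bar t\in[0,1]$ be maximal such that the segment $[z,z+\bar te]$ lies in $Z$. Integration gives
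$$
\|W(\nabla\phi(z+\bar te)-p)\|\le\bar t\Lambda\|e\|.
$$
If $\bar t<1$, then $\|W\nabla\phi(z+\bar te)\|<\eta$. Thus $z+\bar te$ is interior to $Z$, contradicting maximality. Hence $\bar t=1$. ∎

## B Proofs of Section 2

### B.1 Proof of Example 2.2

For the separable reference function, outside the support of $q$ we have $g_j(x)=x_j|x_j|$ and $H(x)=\operatorname{diag}(2|x_j|)$. The map $H$ is also locally Lipschitz everywhere. Its local Lipschitz constants are therefore uniformly bounded, and Assumption 2.1 follows.

At $(R,0,\dots,0)$ with $R$ large, $\|\nabla f\|=\sinh R^2$ and $\|\nabla^3f\|\ge4R^2\sinh R^2$. This excludes an affine bound.

Now suppose that Assumption 2.1 holds for some isotropic $\phi$. Fix $t>0$ and set $a_j=g(R+jt,R-jt,0,\dots,0)$ for $j=-1,0,1,2$. For large $R$ these vectors have nonnegative entries, and $\|a_0\|\ge\psi(1)>0$. By (4),
$$
\|a_{j+1}-2a_j+a_{j-1}\|\le2L_Ht^2,\qquad j=0,1.
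$$
The case $j=0$ gives $\|a_1\|\le\|a_1+a_{-1}\|\le2\|a_0\|+2L_Ht^2$.

Because $g$ is parallel to $\nabla f$, the second entry of $a_0$ is $\|a_0\|/\sqrt2$. The second entry of $a_1$ is at most $\delta_R\|a_1\|$, where $\delta_R=\sinh((R-t)^2)/\sinh((R+t)^2)\to0$. The case $j=1$ therefore gives
$$
2L_Ht^2\ge\|a_0\|/\sqrt2-4\delta_R\big(\|a_0\|+L_Ht^2\big).
$$
Letting $R\to\infty$ yields $\psi(1)\le2\sqrt2L_Ht^2$, which is false for small $t$. ∎

### B.2 Proof of Proposition 2.3

Let $V(t)=\frac14t^2+\frac3{8\pi^2}(1-\cos\pi t)$. Then $\frac18\le V''\le\frac78$, $V'(1)=\frac12$ and $V''(1)=\frac18$. For $b>0$ define
$$
f(x)=\tfrac12(x_1+bx_2)^2+\tfrac12x_1^2-V(x_1),\qquad\phi(u)=\tfrac12(u_1+bu_2)^2+V^*(bu_2)-\tfrac12b^2u_2^2.
$$
Both functions are smooth, even and zero at the origin. They are strongly convex because $V''\le\frac78$ and $(V^*)''\ge\frac87$.

We have $\nabla\phi(u)=\big(u_1+bu_2,\ bu_1+b(V^*)'(bu_2)\big)$. Substitution verifies that $\nabla\phi(g(x))=\nabla f(x)$ for
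$$
g(x)=\begin{pmatrix}2x_1+bx_2\\-V'(x_1)/b\end{pmatrix},\qquad\text{so that}\qquad H(x)=\begin{pmatrix}2&b\\-V''(x_1)/b&0\end{pmatrix}.
$$
Thus Assumption 2.1 holds with $L_H=3\pi/(8b)$.

Let $\lambda_0>0$ solve $16\lambda_0(1+\lambda_0)=1$, and let $\bar x=(1,-2(1+\lambda_0)/b)$. Then $g(\bar x)=(-2\lambda_0,-1/(2b))\ne0$. For $\lambda\ge0$, the linear system in (RN) at $\bar x$ has the unique solution
$$
s(\lambda)=\frac1{\lambda^2+2\lambda+1/8}\Big(2\lambda_0\lambda-\frac12,\ \frac{4+2\lambda+\lambda_0}{4b}\Big).
$$
Using $\lambda_0^2=\frac1{16}-\lambda_0$, we find $s(\lambda_0)=-2\bar x$. Set $\sigma=\lambda_0/(2\|\bar x\|)$. The semidefiniteness condition holds by convexity, so $(-2\bar x,\lambda_0)$ solves (RN).

For uniqueness, any solution has $\lambda>0$ and $\|s(\lambda)\|/\lambda=1/\sigma$. The ratio $|s_2(\lambda)|/\lambda$ is strictly decreasing. The ratio $|s_1(\lambda)|/\lambda$ decreases on $(0,1/(4\lambda_0)]$, which contains $\lambda_0$. Beyond this interval it is at most $16\lambda_0<1$, which is below its value $2/\lambda_0$ at $\lambda_0$. Hence $\|s(\lambda)\|/\lambda$ exceeds $1/\sigma$ for $\lambda<\lambda_0$ and is smaller for $\lambda>\lambda_0$.

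The method therefore maps $\bar x$ to $-\bar x$, and by symmetry maps $-\bar x$ back to $\bar x$. As $b\to\infty$, we have $\sigma\to\lambda_0/2$ and $L_H\to0$. So $\sigma\ge CL_H$ for large $b$. ∎

### B.3 Proof of Lemma 2.5

Let $w,e$ be as in (5) and put $u=w+e$.

(i) Strong convexity between $u$ and $e=u-w$ gives
$$
\langle\nabla\phi(u),w\rangle\ge\phi(u)-\phi(e)+\tfrac{\mu_\phi}2\|w\|^2.
$$
Since $\|u\|\ge(2\kappa-1)\|e\|\ge\kappa\|e\|$, we have $\phi(u)\ge\frac12\mu_\phi\kappa^2\|e\|^2\ge\phi(e)$. This proves (5).

As $\phi$ is $\mathcal C^2$ near $0$, there are $A,r_0>0$ with $\phi(e)\le\frac A2\|e\|^2$ for $\|e\|\le r_0$. One can take $\kappa=\max\{1,\sqrt{A/\mu_\phi},\rho/(2r_0)\}$.

(ii) Since $|e_j|\le\|e\|$, it suffices that $h(t)\le\frac12\mu_\phi\kappa^2t^2$ for $|t|\le\rho/(2\kappa)$. This condition does not involve $n$. For the standard kernels, $h_i''\ge1$, and comparing power series gives
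$$
h_i(t)\le\frac{t^2}{2(1-|t|)}\le2t^2\qquad\text{for }|t|\le\tfrac34.
$$

(iii) Here $\nabla\phi(u)=\nu u$ with $\nu\ge\widetilde L$, and $\langle u,w\rangle\ge\|w\|^2-\|e\|\|w\|\ge\frac12\|w\|^2$. ∎

## C Proofs of Section 3

### C.1 Proof of Lemma 3.1

The strict inequality $\sigma\|s(t)\|^2<\min\{\|w(t)\|,\rho\}$ holds at $t=0$. Suppose it holds for all $t\ge0$. Then $\sigma\|s(t)\|^2<\|g(x)\|+\|B\|\|s(t)\|$, so $s$ is bounded.

By (6), boundedness forces $c_i=0$ whenever $\xi_i\le0$. Hence $w(t)\to0$, and the strict inequality gives $s(t)\to0$. But then $w(t)=g(x)+Bs(t)\to g(x)\ne0$, a contradiction.

By continuity there is a first time of equality, and it satisfies (7). Condition (8) is trivial for $B=H(x)$. ∎

### C.2 Proof of Lemma 3.2

Let $e(t)=g(x+s(t))-w(t)$. By (4), (8) and (7), on $[0,T]$ we have
$$
2\kappa\|e(t)\|\le\kappa(L_H+\theta)\|s(t)\|^2\le\sigma\|s(t)\|^2\le\min\{\|w(t)\|,\rho\}.
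$$
Also $w+e=g(x+s)\in U$, so (5) applies. Using $\dot s=-w$ and (7),
$$
\frac{\mathrm d}{\mathrm dt}f(x+s)=-\langle\nabla\phi(w+e),w\rangle\le-\frac m2\|w\|^2\le-\frac{m\sigma}2\|s\|^2\|\dot s\|\le-\frac{m\sigma}6\,\frac{\mathrm d}{\mathrm dt}\|s\|^3.
$$
Integration gives the first inequality in (9). The second follows from
$$
\min\{\|g(x+s(T))\|,\rho\}\le\min\{\|w(T)\|,\rho\}+\|e(T)\|\le\big(2+\tfrac12\big)\sigma\|s(T)\|^2.\qquad∎
$$

### C.3 Proof of Theorem 3.3

By Lemma 3.2, a step is rejected only if $\sigma_j<\kappa(L_H+\theta)$. Hence $\sigma_j\le\bar\sigma$ for all $j$.

Suppose that $\|g(x^j)\|>\varepsilon$ for all $j\le k$, and let $S$ of the iterations $0,\dots,k-1$ be accepted. By (9), each accepted iteration $j$ satisfies
$$
f(x^j)-f(x^{j+1})\ge\frac m{6\sqrt{\sigma_j}}\Big(\frac25\min\{\varepsilon,\rho\}\Big)^{3/2}\ge\frac{m\min\{\varepsilon,\rho\}^{3/2}}{24\sqrt{\bar\sigma}}.
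$$
Summing gives $S\le24\sqrt{\bar\sigma}\,\Delta/(m\min\{\varepsilon,\rho\}^{3/2})$. The update rule gives $\bar\sigma\ge\sigma_k\ge2^{k-2S}\sigma_0$, so $k\le2S+\log_2(\bar\sigma/\sigma_0)$.

The first index $K$ with $\|g(x^K)\|\le\varepsilon$ is therefore finite. If $K\ge1$, taking $k=K-1$ proves the bound. ∎

## D Proofs of Section 4

### D.1 Proof of Theorem 4.1

Fix an iteration. Write $x=x^k$, $\Lambda=\Lambda_W(\eta)$ and, as functions of $t\in[0,r]$,
$$
p=P(w),\qquad z=\nabla\phi^*(p),\qquad e=g(x+s)-w.
$$
Since $\|Wp\|\le\eta/2$, we have $\|\dot s\|\le1$. By (4), $\Lambda\|e\|\le\Lambda L_Ht^2/2\le\eta/2$. Lemma A.2 gives
$$
z+e\in U,\qquad\|W(\nabla\phi(z+e)-p)\|\le\tfrac12\Lambda L_Ht^2\le\tfrac\eta2. \tag{10}
$$

If the algorithm returns at time $t$, then $w=z$ and $\nabla f(x+s)=\nabla\phi(z+e)$. By (10), $\|W\nabla f(x+s)\|\le\eta$.

Otherwise $w\ne z$ on all of $[0,r]$. The optimality conditions for $P(w)$ then give
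$$
w-z=\beta W^2p\quad\text{with }\beta>0,\qquad\|Wp\|=\eta/2.
$$
Both $w+e$ and $z+e$ belong to $U$, and their difference is $\beta W^2p$. Monotonicity of $\nabla\phi$, followed by (10), yields
$$
\langle\nabla\phi(w+e),W^2p\rangle\ge\langle W\nabla\phi(z+e),Wp\rangle\ge\frac\eta2\cdot\frac{\eta-\Lambda L_Ht^2}2.
$$
Since $\nabla f(x+s)=\nabla\phi(w+e)$ and $\Lambda L_Hr^2=\eta$,
$$
f(x+s(r))-f(x)\le-\frac1{2\|W\|}\int_0^r(\eta-\Lambda L_Ht^2)\,\mathrm dt=-\frac{\eta r}{3\|W\|}.
$$
The algorithm therefore returns at an iteration $k\le3\|W\|\Delta/(\eta r)$. Querying $x^0,\dots,x^k$ and the output takes $k+2$ calls. ∎

### D.2 Proof of Corollary 4.2

Part (i) is the case $W=I$.

For (ii), let $W=\nabla^2\phi^*(0)$, so that $\|W\|=1/\mu_0$. We have $\nabla\phi^*(y)=Wy+o(\|y\|)$, and $\Lambda_W(\eta)\to1$ as $\eta\to0$. Choose $\varepsilon_0$ such that
$$
\Lambda_W(\varepsilon_0)\le1.1\qquad\text{and}\qquad\|\nabla\phi^*(y)\|\le1.1\|Wy\|\ \text{ whenever }\|Wy\|\le\varepsilon_0.
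$$
Apply Theorem 4.1 with $\eta=\varepsilon/1.1$. The output satisfies $\|g(x)\|\le\varepsilon$, and the numerical constant is at most $3\cdot1.1^2<4$.

For isotropic or separable $\phi$ we have $W=\psi'(0)I$, and the eigenvalues of $\nabla^2\phi^*(y)$ lie in $\psi'([0,\|y\|])$. It then suffices that $\psi'/\psi'(0)\in[1/1.1,\,1.1]$ on $[0,\varepsilon_0/\psi'(0)]$, a condition on the kernel alone. ∎

### D.3 Proof of Theorem 4.3

Fix an iteration and let $u(t)=g(x^k+s(t))$. Since $\|\dot s\|\le1$, (4) gives $\|u(t)-w(t)\|\le a/2$ on $[0,r]$. A point returned in step 1 thus has $\|u(t)\|\le a<\psi(\eta)$, as required.

Otherwise $\dot s=-w/\|w\|$ throughout. If $\|u(t)\|\ge a$, then $\|u-w\|\le\|u\|/2$, so the angle between $u$ and $w$ is at most $\pi/6$. The gradient is then a positive multiple of $u$ with norm at least $\tau$. Therefore
$$
\|u(t)\|\ge a\quad\Longrightarrow\quad\frac{\mathrm d}{\mathrm dt}f(x^k+s(t))\le-\frac\tau2. \tag{11}
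$$

Suppose step 3 is reached. Every flat interval has a flat half, so the bisection is well defined. By the mean value theorem and (11), the final interval contains a time $t_\star$ with $\|u(t_\star)\|<a$. Put $\ell=2^{-J}r$. The vector $d_\star=s(t_\star)-s(\alpha)$ has norm at most $\ell$. Optimality of $d$ and two applications of (4) give
$$
\|g(\bar x+d)\|\le\|g(\bar x)+H(\bar x)d_\star\|+\tfrac12L_H\ell^2\le a+L_H\ell^2=a+4^{-J}a\le\psi(\eta).
$$
So this output also has gradient norm at most $\eta$.

Each iteration that does not return decreases $f$ by at least $\tau r/2$. The last iteration therefore has index $k\le2\Delta/(\tau r)$. The queries are $x^0,\dots,x^k$, at most one further endpoint, at most $J$ midpoints, and the output. Their number is at most $k+J+3$. ∎

### D.4 Proof of Theorem 4.4

**Upper bound.** In the separable case with $\eta\le\bar L$, Lemma A.1 gives $\Lambda_I(\eta)\le4\bar L\le4\eta/\psi(\eta)$. Corollary 4.2(i) then gives $6\mathcal N+2$ calls.

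In the isotropic case, apply Theorem 4.3 with $\tau=\eta/2$. Concavity gives $\psi(\tau)\ge\psi(\eta)/2$, so the leading term is at most $4\sqrt2\,\mathcal N\le6\mathcal N$. Moreover,
$$
\frac{\psi(\tau)}{\psi(\eta)-\psi(\tau)}\le\frac{\psi'(0)}{\psi'(\eta)}\le(1+\eta/\bar L)^2,
$$
so $J\le\log_2(1+\eta/\bar L)+1$. This proves (i).

For (ii), we adapt the chain of [6] so that its second and third derivatives are also bounded by its gradient norm. This property allows arbitrarily large $\eta/\bar L$. Below, $C$ denotes numerical constants that may change from line to line.

**A chain without stationary points.** Fix a smooth nondecreasing $\omega:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. Let $\Phi(t)=\pi+2\arctan t$. Then $0<\Phi<7$, $\Phi'>0$, and $\Phi'\ge1$ on $[-1,1]$. For $N\ge1$ and $z\in\mathbb R^N$, put $z_0=1$ and
$$
G(z)=\sum_{j=1}^N\big[\omega(-z_{j-1})\Phi(-z_j)-\omega(z_{j-1})\Phi(z_j)\big]-\int_0^{z_N}\omega(|t|)\,\mathrm dt.
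$$
Every term is nonincreasing in every variable. If $j$ is the first index with $|z_j|<1$, then $|z_{j-1}|\ge1$ and so $\partial_jG\le-1$. If there is no such index, the integral gives $\partial_NG\le-1$.

Each term has bounded derivatives of orders one to three. The summands with even $j$ involve disjoint sets of variables, as do those with odd $j$. Consequently,
$$
1\le\|\nabla G\|\le C\sqrt N,\qquad\|\nabla^2G\|\le C,\qquad\|\nabla^3G\|\le C. \tag{12}
$$

**Making the chain bounded below.** Fix a smooth $\vartheta$ with $\vartheta(0)=0$ and $0<\vartheta'\le1$, such that $\vartheta'=1$ on $[-7,\infty)$ and $\vartheta'(t)=\exp t$ for $t\le-8$. Then $\vartheta\ge-9$ and $|\vartheta''|+|\vartheta'''|\le C\vartheta'$.

Let $F=N\vartheta(G/N)$. With the derivatives of $\vartheta$ evaluated at $G/N$, we have $\nabla F=\vartheta'\nabla G$ and
$$
\begin{aligned}
\|\nabla^2F\|&\le\vartheta'\|\nabla^2G\|+N^{-1}|\vartheta''|\|\nabla G\|^2,\\
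\|\nabla^3F\|&\le\vartheta'\|\nabla^3G\|+3N^{-1}|\vartheta''|\|\nabla G\|\|\nabla^2G\|+N^{-2}|\vartheta'''|\|\nabla G\|^3.
\end{aligned}
$$
By (12), both right sides are at most $C\vartheta'$, and $0<\vartheta'\le\min\{1,\|\nabla F\|\}$. The function $F$ thus has the following properties.

(a) $\nabla F\ne0$ everywhere, and $\|\nabla^2F\|,\|\nabla^3F\|\le C\min\{1,\|\nabla F\|\}$.

(b) $F(0)-\inf F\le9N$, because $F(0)=-\pi$.

(c) If $z_N=0$, then $G(z)\ge-7N$, so $\|\nabla F(z)\|\ge1$.

(d) If $z_j=\dots=z_N=0$, then near $z$ the function $F$ depends only on its first $j$ variables.

**Scaling.** For $r>0$ and $Q\in\mathbb R^{n\times N}$ with orthonormal columns, define
$$
f(x)=2\eta r\,F\big(Q^\top(x-x^0)/r\big).
$$
With $t=\|\nabla f(x)\|>0$, property (a) gives
$$
\|\nabla^2f(x)\|\le C\min\{\eta,t\}/r,\qquad\|\nabla^3f(x)\|\le C\min\{\eta,t\}/r^2. \tag{13}
$$

In the isotropic case, differentiate $\nabla\phi^*(y)=\psi(\|y\|)y/\|y\|$. At $\|y\|=t$, Lemma A.1 gives
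$$
\|\nabla^2\phi^*(y)\|\le\frac{\psi(t)}t,\qquad\|\nabla^3\phi^*(y)\|\le C\Big(|\psi''(t)|+\frac{\psi'(t)}t+\frac{\psi(t)}{t^2}\Big)\le\frac{C\psi(t)}{t^2}.
$$
By the chain rule and (13), the derivative of $H$ has norm at most
$$
\|\nabla^3\phi^*\|\|\nabla^2f\|^2+\|\nabla^2\phi^*\|\|\nabla^3f\|\le\frac{C\psi(t)}{r^2}\min\Big\{\frac\eta t,1\Big\}\le\frac{C\psi(\eta)}{r^2}.
$$
The last step uses that $\psi(t)$ is increasing and $\psi(t)/t$ is nonincreasing.

In the separable case, Lemma A.1 shows that $\nabla^2\phi^*$ is bounded by $1/\bar L$ and is $2/\bar L^2$-Lipschitz. By (13), $H$ is Lipschitz with constant $C(\eta/\bar L+\eta^2/\bar L^2)/r^2$. For $\eta\le\bar L$ we have $\psi(\eta)\ge\eta/(2\bar L)$, so this is again at most $C\psi(\eta)/r^2$.

Let $C_0$ be a constant valid in both cases, and choose
$$
r=\sqrt{\frac{C_0\psi(\eta)}{L_H}},\qquad c=\frac1{18\sqrt{C_0}},\qquad N=\lfloor c\mathcal N\rfloor=\Big\lfloor\frac\Delta{18\eta r}\Big\rfloor.
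$$
There is nothing to prove if $N=0$. Otherwise, for every $Q$, the function $f$ satisfies Assumption 2.1, and (b) gives $f(x^0)-\inf f\le\Delta$.

**Resisting oracle.** We choose the columns $q_1,\dots,q_N$ of $Q$ as the method runs. After its $j$th query $y^j$, take a unit vector $q_j$ orthogonal to $y^1-x^0,\dots,y^j-x^0$ and to $q_1,\dots,q_{j-1}$. This is possible because $n\ge2N$.

For the final matrix, the coordinates $j,\dots,N$ of $Q^\top(y^j-x^0)$ vanish. By (d), the answer to the $j$th query depends only on $q_1,\dots,q_j$. It can therefore be given before the later columns are chosen, and all answers are consistent with the final $f$.

By (c), $\|\nabla f(y^j)\|\ge2\eta$ for $j\le N$. Finally, $\|\nabla\phi^*(y)\|\ge\psi(\|y\|)$ for all $y$. This is an equality in the isotropic case. In the separable case it follows from concavity, which gives $|\psi(y_i)|\ge|y_i|\psi(\|y\|)/\|y\|$. Hence $\|g(y^j)\|\ge\psi(2\eta)>\psi(\eta)$. ∎
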